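# Growing Nearly Minimal Networks: Spotting Every Expressivity Bottleneck with Two Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Growth methods build a neural network a few neurons at a time, in the hope of ending with a model that is not much larger than necessary. Existing guarantees bound the final width by the number of samples or by the weights of a reference network, or they assume that candidate neurons are far from redundant. We prove a guarantee in terms of the best possible width.

Consider bias-free ReLU networks with one hidden layer and Gaussian inputs. If some $k$ new neurons can reduce the expressivity bottleneck of a network of width $m$ by $\Delta$, then a regression on two well-chosen neurons already reduces it by $\Delta/(Ck\log^{5/2}(m+k+2))$. The constant is absolute: it does not depend on the dimension, the target, the weights or the distances between neurons. Greedy growth by pairs therefore comes within $\varepsilon$ of the best loss at width $k$ using $\tilde O(k\log(1/\varepsilon))$ neurons, for all $k$ at once. The factor $k$ is necessary, and single neurons give no such guarantee. With $n$ samples in dimension $d$, an explicit stopping threshold yields an oracle inequality with remainder $\tilde O(kd/n)$. The proof rests on a dimension-free extension theorem of Whitney type.

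## 1 Introduction

**The price of greedy growth.** Firefly (Wu et al., 2020), GradMax (Evci et al., 2022) and TINY (Verbockhaven et al., 2024) replace the search over architectures by a single run in which neurons are added during training. TINY measures the *expressivity bottleneck*, the part of the functional gradient that lies outside the tangent space of the network, and picks new neurons by regression on that part. Its authors show that greedy growth can reach zero loss on $n$ samples. For ReLU, their contraction factor per neuron is $1-c/n^3$, where $c$ depends on the data. For generic polynomial activations of high degree, with refitting, they need at most $n$ neurons.

These bounds do not say that the grown network is small. If ten neurons can solve the task, growth should stop soon after ten. Florido Gomez and Rivaud (2026) observe on a small benchmark that growth does almost as well as an enumeration of architectures. We ask whether a statement of this kind can be proved.

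**Greedy approximation.** Classical results give squared error $O(V^2/t)$ after $t$ steps, where $V$ is the $\ell_1$ norm of the output weights of a reference network (Jones, 1992; Barron et al., 2008; Bach, 2017). Ye et al. (2020) give related bounds for pruning. For ReLU, entropy arguments improve the exponent by a term of order $1/d$ (Siegel and Xu, 2022; Li and Siegel, 2024). Width does not control $V$: a network of three neurons and of unit $L^2$ norm can have arbitrarily large $V$.

**Redundancy.** Comparisons with the best $k$-term approximation are known under restricted isometry and related conditions (Zhang, 2011; Livshitz and Temlyakov, 2014), or in terms of a submodularity ratio (Das and Kempe, 2011). El Halabi et al. (2022) apply the latter to neuron selection and bound it by sparse eigenvalues. Those eigenvalues tend to zero as candidate neurons approach each other. Nearby neurons cannot simply be excluded, since their differences represent useful functions.

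**Networks on Gaussian inputs.** Chen et al. (2023) learn networks of constant width and bounded weights without any separation assumption, by clustering neurons at several scales. For networks with positive output weights, Zheng (2026) gives an efficient agnostic learner of width $O(k\log(2/\varepsilon))$. We allow arbitrary signs and weights, and we study the width reached by growth given a search over two neurons.

**Extension of smooth data.** Our proof interpolates values and gradients at finitely many points, in the tradition of Whitney (1934). The Sobolev extension theorems of Fefferman et al. (2014) have constants that depend on the dimension. The Bernstein inequality of Liu et al. (2026) for ReLU networks also depends on the separation between neurons. To avoid both, we combine farthest-point orderings (Gonzalez, 1985) with a randomized nearest-neighbour extension in the spirit of Lee and Naor (2005). We then compress it using the rank bound for squared kernels that underlies Vybíral (2020).

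Our contributions are the following:

- we show that pairs of neurons detect, up to a factor $\tilde O(k)$, whatever $k$ additional neurons could gain (Theorem 3.2);
- we deduce that greedy growth matches the globally optimal network of every width, with a logarithmic overhead in width (Theorem 4.1);
- we show that the factor $k$, the use of pairs and some assumption on the inputs are all needed (Proposition 4.2);
- we give a statistical threshold for stopping growth, of the kind suggested in the conclusion of Verbockhaven et al. (2024), and prove a fast rate for it (Theorem 5.1).

## 2 Main concepts

### 2.1 Notations

The input $x\in\mathbb R^d$, $d\geq2$, follows a law $\mathcal D$ with finite second moments and no mass on hyperplanes through the origin. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal D)$, $|\cdot|$ for Euclidean norms, and $\gamma$ for the standard Gaussian law. The letters $C,c$ denote positive absolute constants that may change from line to line.

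The target $f^*\in L^2(\mathcal D)$ is arbitrary, and the loss is $\mathcal L(f)=\|f-f^*\|^2$. A network of width $m$ is a function
$$f(x)=b_0\cdot x+\sum_{j=1}^m a_j\,(w_j\cdot x)_+,\qquad |w_j|=1 .$$
The linear term could be replaced by two more neurons. We call the $w_j$ the *directions* of $f$.

Candidate directions come from a nonempty *pool* $\mathcal W$, which may be any subset of the unit sphere. The whole sphere models unrestricted growth. A finite pool models selection among the neurons of a large trained network. Our benchmark is
$$\mathcal L_k^*=\inf\{\mathcal L(f):\ f\text{ has width at most }k\text{ and directions in }\mathcal W\},$$
with no constraint on the weights.

### 2.2 Input distributions

**Definition 2.1.** Let $\kappa\geq1$. The law $\mathcal D$ is *$\kappa$-regular* if the following hold after an invertible linear change of coordinates.

**(R1)** Let $b\in\mathbb R^d$, let $w,w'$ be unit vectors at angle $\theta\le\pi/2$, and let $\Omega$ be the event that $w\cdot x$ and $w'\cdot x$ have different signs. Then
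$$\|b\cdot x\|^2\le|b|^2,\qquad \|1_\Omega\, b\cdot x\|^2\le\theta|b|^2,\qquad \|1_\Omega\, w'\cdot x\|^2\le\theta^3 .$$

**(R2)** Either $\|g\|_{L^2(\gamma)}^2\le\kappa\|g\|^2$ for all $g$ that are positively homogeneous of degree one, or $x_1>0$ almost surely and this inequality holds for all even such $g$.

The following examples are checked in Appendix B.1.

- Every nondegenerate centered Gaussian or elliptical law is $1$-regular.
- Networks *with biases* correspond to $x=(1,z)$. This law is $1$-regular when $z$ is multivariate Student with three degrees of freedom.
- If $\mathcal D_0$ satisfies (R1), then $(1-p)\mathcal D_0+p\gamma$ is $(1/p)$-regular.

### 2.3 Approach

**Tangent space.** For a finite set $Z$ of unit vectors, put
$$\mathcal T_Z=\Big\{\,b_0\cdot x+\sum_{w\in Z}\operatorname{sgn}(w\cdot x)\,b_w\cdot x\ :\ b_0,b_w\in\mathbb R^d\Big\},$$
and let $P_Z$ be the orthogonal projection onto it. This is the tangent space at any network $f$ with directions $Z$ and nonzero output weights. It contains $f$.

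**Bottleneck.** The functional descent direction at $f$ is proportional to $f^*-f$. Its component outside the tangent space, and the expressivity bottleneck of Verbockhaven et al. (2024), are therefore
$$v_Z=f^*-P_Zf^*,\qquad \Psi(Z)=\|v_Z\|^2 .$$

**From the bottleneck to the loss.** By dominated convergence,
$$\operatorname{sgn}(w\cdot x)\,b\cdot x=\lim_{\epsilon\to0}\frac{|(w+\epsilon b)\cdot x|-|w\cdot x|}{\epsilon}\quad\text{in }L^2(\mathcal D). \tag{1}$$
Hence networks of width $2|Z|$ attain the loss $\Psi(Z)$ to any precision. They are obtained from the linear least-squares problem that defines $P_Zf^*$.

## 3 Spotting expressivity bottlenecks with pairs

The proofs for this section are in Appendices A and B.

**Definition 3.1.** The *score* of a pair of directions, and the best score, are
$$\lambda_Z^2(w,w')=\|P_{\{w,w'\}}v_Z\|^2,\qquad \lambda_Z^2=\sup_{w,w'\in\mathcal W}\lambda_Z^2(w,w').$$

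With the features $\Phi=(x,\ \operatorname{sgn}(w\cdot x)x,\ \operatorname{sgn}(w'\cdot x)x)$, the score equals $|\mathbf S^{-1/2}\mathbf N|^2$, where $\mathbf S=\mathbb E\,\Phi\Phi^T$, $\mathbf N=\mathbb E\,\Phi v_Z$, and inverses are pseudoinverses. This is the formula of TINY, applied to gated inputs. The score is a guaranteed gain:
$$\Psi(Z\cup\{w,w'\})\le\Psi(Z)-\lambda_Z^2(w,w'). \tag{2}$$
Our main result is a converse: $k$ neurons together cannot gain much more than $k$ times the best score.

**Theorem 3.2 (Pairs detect every bottleneck).** *Let $\mathcal D$ be $\kappa$-regular, and set $\Lambda(N)=C\kappa\log^{5/2}(N+2)$ for a sufficiently large absolute constant $C$. Let $Z$ and $K$ be sets of $m\geq0$ and $k\geq1$ unit vectors. Every $v\in L^2(\mathcal D)$ orthogonal to $\mathcal T_Z$ satisfies*
$$\|P_{Z\cup K}\,v\|^2\ \le\ k\,\Lambda(m+k)\,\max_{w,w'\in Z\cup K}\|P_{\{w,w'\}}v\|^2 .$$

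For $v=v_Z$, the left side equals $\Psi(Z)-\Psi(Z\cup K)$. It includes all cancellations among the new neurons, and all cancellations between new and old ones.

**Corollary 3.3 (Certificate of near-optimality).** *For $\kappa$-regular $\mathcal D$, every finite $Z\subset\mathcal W$ and every $k\geq1$,*
$$\Psi(Z)\le\mathcal L_k^*+k\,\Lambda(|Z|+k)\,\lambda_Z^2 .$$

The idea of the proof is to study the correlation $w\mapsto\langle v,|w\cdot x|\rangle$. Small scores mean that its values and gradients on $Z\cup K$ are those of a function with small $C^{3/2}$ norm. Orthogonality to the whole tangent space means that both vanish on $Z$. Only $k$ points then carry data, and we show that interpolating them has a cost nearly proportional to $k$.

## 4 About greedy growth optimality

The proofs for this section are in Appendix C.

### 4.1 Comparison with the best network of each width

Fix $\alpha\in(0,1]$. Call a sequence of finite sets $Z_t\subset\mathcal W$ *$\alpha$-greedy* if
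$$|Z_{t+1}|\le|Z_t|+4\qquad\text{and}\qquad\Psi(Z_{t+1})\le\Psi(Z_t)-\alpha\lambda_{Z_t}^2 .$$
Two protocols produce such sequences.

**Frozen directions.** Compute $v_{Z_t}$, find a pair with score at least $\alpha\lambda^2_{Z_t}$, and add it to $Z_t$. This is $\alpha$-greedy by (2). The conversion (1) is applied once, at the end.

**Training between additions.** Take the whole sphere as pool. At a critical point of the loss, with null neurons removed, the residual is orthogonal to $\mathcal T_{Z_t}$, so the loss equals $\Psi(Z_t)$. By (1), four new neurons and an update of the linear term realize the score of a chosen pair to any precision. Any subsequent training that ends at a critical point without increasing the loss then completes a greedy step, with an arbitrarily small loss in $\alpha$.

**Theorem 4.1 (Growth reaches nearly minimal width).** *Let $\mathcal D$ be $\kappa$-regular. Every $\alpha$-greedy sequence satisfies, for all $t\geq0$ and $k\geq1$,*
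$$\Psi(Z_t)\ \le\ \mathcal L_k^*+\Psi(Z_0)\exp\Big(-\frac{\alpha t}{k\,\Lambda(|Z_0|+4t+k)}\Big).$$
*In particular, let $Z_0=\emptyset$, $\varepsilon\le1/e$ and $M=2\kappa k\log(1/\varepsilon)/\alpha$. Growth yields a network of loss at most $\mathcal L^*_k+\varepsilon\|f^*\|^2$ and of width $O(M\log^{5/2}M)$.*

The procedure does not know $k$, so it inherits every polynomial approximation rate. If $\mathcal L_k^*=O(k^{-r})$ for some $r>0$, then taking $k$ to be a small multiple of $t/\log^{7/2}t$ gives $\Psi(Z_t)=O\big((t/\log^{7/2}t)^{-r}\big)$.

For a finite pool, the best pair is found by enumeration. Given the inner products, the procedure then uses a number of arithmetic operations polynomial in $|\mathcal W|$ and $d$, and it competes with all $\binom{|\mathcal W|}{k}$ subnetworks.

For the whole sphere, each step is a nonconvex search in dimension $2(d-1)$, whatever $k$ is. We do not claim that this search is efficient for large $d$. Learning general networks is hard for correlational query algorithms, even with Gaussian inputs (Diakonikolas et al., 2020).

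### 4.2 What cannot be removed

**Proposition 4.2.** *Take the whole sphere as pool.*

1. *(The factor $k$.) For $\mathcal D=\gamma$, $d=2$ and every $j\geq1$, there is a network $v\perp\mathcal T_\emptyset$ of width $3j$ with $\|v\|^2=j$ and $\|P_{\{w,w'\}}v\|^2\le4$ for all $w,w'$.*
2. *(Pairs.) Let $\mathcal D=\gamma$, $\varepsilon,\alpha\in(0,1]$ and $m\geq1$. There is a target with $\|f^*\|\le2$ and $\mathcal L_3^*\le\varepsilon$ that has the following property. Every run that starts from $\emptyset$ and adds one direction $w$ per step, with $\lambda^2_{Z_t}(w,w)\geq\alpha\sup_{u}\lambda^2_{Z_t}(u,u)$, has $\Psi(Z_m)\geq1$.*
3. *(An assumption on the inputs.) For every $k$, there are a law on $\mathbb R^{k+1}$ and a network $f^*$ of width $k$ with $\|f^*\|=1$ and $\|P_{\{w,w'\}}f^*\|^2\le7\cdot2^{-k}$ for all $w,w'$.*

Verbockhaven et al. (2024) show that one neuron suffices to decrease the loss. The second item shows that the single-neuron score does not suffice to keep the network small.

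## 5 Results for finite samples

Let $(x_i,y_i)_{i\le n}$ be independent copies of $(x,y)$, where $x\sim\gamma$, $\mathbb E\,e^{y^2}\le2$ and $n\geq2d$. Put $f^*=\mathbb E[y\mid x]$ and take the whole sphere as pool.

Since the input law is known, only the correlations with the labels have to be estimated. Let $\bar y$ be $y$ clipped at $\pm3\sqrt{\log n}$, and set
$$\delta=d/n,\qquad \mathcal Oh(x)=\mathbb E_{\xi\sim\gamma}\,h\big(\sqrt{1-\delta^2}\,x+\delta\xi\big).$$
Define $\tilde f\in L^2(\gamma)$ by
$$\langle\tilde f,h\rangle=\frac1n\sum_{i=1}^n\bar y_i\,\mathcal Oh(x_i).$$
This function exists because each perturbed input has a bounded density with respect to $\gamma$. Using it amounts to a slight Gaussian data augmentation.

**Theorem 5.1 (A threshold for stopping growth).** *Let $\tau=C_0(d/n)\log^{15/2}n$, with $C_0$ a sufficiently large absolute constant. Run the frozen protocol on the target $\tilde f$, from $Z_0=\emptyset$ and with $\alpha=1/2$. Stop at the first $T$ for which the pair found at $Z_T$ has score at most $\tau$, and set $\hat f=P_{Z_T}\tilde f$. With probability at least $1-1/n$,*
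$$\|\hat f-f^*\|^2+\tau T\ \le\ \min_{1\le k\le n}\big\{3\mathcal L_k^*+C\tau k\log^{7/2}n\big\}.$$

If $f^*$ is a network of unknown width $k$, growth thus stops after $O(k\log^{7/2}n)$ steps, with squared error $O(kd\log^{11}n/n)$. The proof is in Appendix D.

## 6 Conclusion

For shallow ReLU networks on regular inputs, the expressivity bottleneck holds enough information to choose the width almost optimally. A regression on pairs of neurons either makes substantial progress or certifies that no network of a given size is much better.

The results concern one hidden layer, a scalar output and the square loss. Gaussian inputs with free biases are not covered, and neither are general log-concave laws. We do not know whether the exponent $5/2$ can be lowered. A comparable theorem for deep networks would have to control the law of the hidden activations, in view of the last item of Proposition 4.2.

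**Appendix outline**

- Appendix A proves the extension theorem, independently of neural networks.
- Appendix B checks the examples of Section 2 and proves the results of Section 3.
- Appendix C proves the results of Section 4.
- Appendix D proves Theorem 5.1.

## A A dimension-free extension theorem

### A.1 Statement

Let $\mathcal E$ be a finite-dimensional Euclidean space and $\xi$ a standard Gaussian vector in it. For $y\in\mathcal E$ and $\sigma>0$, let $\phi_{y,\sigma}\in L^2(\mathcal E)$ be the square root of the density of $y+\sigma\xi$. In this appendix, inner products are those of $L^2(\mathcal E)$. For a bounded function $F$ acting by multiplication,
$$\langle\phi_{y,\sigma},\phi_{y',\sigma}\rangle=e^{-|y-y'|^2/(8\sigma^2)},\qquad \langle\phi_{y,\sigma},F\phi_{y,\sigma}\rangle=\mathbb EF(y+\sigma\xi). \tag{3}$$
By the first identity, the first and second derivatives of $y\mapsto\phi_{y,\sigma}$ along a unit vector have norms $1/(2\sigma)$ and $\sqrt3/(4\sigma^2)$. For a bounded operator $A$, write
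$$[A]_\sigma(y)=\langle\phi_{y,\sigma},A\phi_{y,\sigma}\rangle .$$
Its derivatives of order $j\le2$ are bounded by $C\|A\|_{\rm op}\sigma^{-j}$.

A *field* on a finite set $S\subset\mathcal E$ is a family $p=(p_s)_{s\in S}$ of affine functions. Its norm $\|p\|$ is the least $\lambda$ such that, for all $s,s'\in S$,
$$|p_s(s)|,\,|\nabla p_s|\le\lambda,\qquad |p_s(s')-p_{s'}(s')|\le\lambda|s-s'|^{3/2},\qquad|\nabla p_s-\nabla p_{s'}|\le\lambda|s-s'|^{1/2}. \tag{4}$$
For a smooth function $u$, let $Ju$ be the field of its first-order Taylor polynomials.

Fix $\sigma_0\in[1/2,1]$. Sums over $\sigma$ run over the scales $\sigma_02^{-j}$, $j\geq0$. For a family $A=(A_\sigma)$ of Hilbert–Schmidt operators, put
$$\operatorname{cost}(A)^2=\sum_\sigma\sigma^{-3}\|A_\sigma\|_{\rm HS}^2,\qquad \mathcal JA=\sum_\sigma J[A_\sigma]_\sigma .$$
The families of finite cost form a Hilbert space. By the derivative bounds above, $\mathcal J$ is a continuous linear map on it.

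**Theorem A.1.** *Let $S$ be a set of at most $N$ points on the unit sphere of $\mathcal E$, with $N\geq2$. Let $p$ be a field with $p_s=0$ for all but at most $k\geq1$ points. Then $p=\mathcal JA$ for a family satisfying*
$$\operatorname{cost}(A)^2\le Ck\log^{5/2}N\ \|p\|^2. \tag{5}$$

It suffices to prove an approximate version.

**Lemma A.2.** *Under the same assumptions, some family satisfies (5) and $\|p-\mathcal JA\|\le\|p\|/(2N)$.*

*Proof of Theorem A.1.* Apply the lemma to $p$, and then to the successive remainders with $N$ in place of $k$. The corrections have total cost at most
$$(CN\log^{5/2}N)^{1/2}\|p\|\sum_{i\geq1}(2N)^{-i}\le(C\log^{5/2}N)^{1/2}\|p\| .$$
The sum of all the families has the required properties. ∎

### A.2 Proof of Lemma A.2

Normalize $\|p\|=1$. Set
$$R=R_0\sqrt{\log N},\qquad\eta=e^{-R^2/256},$$
where $R_0$ is a large absolute constant. In particular $R\geq4$ and $\eta\le1/2$. The constants $C$ in Steps 1 to 6 do not depend on $R_0$.

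**Step 1: nets.** Let $S^+=S\cup\{0\}$, with $p_0=0$. Since $S$ lies on the unit sphere, (4) holds on $S^+$ with $\lambda=2$. Let $S_0=\{s\in S^+:p_s=0\}$. List the other points as $s_1,s_2,\dots$, choosing each $s_i$ to maximize its distance $\delta_i$ to $S_0\cup\{s_1,\dots,s_{i-1}\}$. Then $1\geq\delta_1\geq\delta_2\geq\cdots$. The sets
$$S(r)=S_0\cup\{s_i:\delta_i>r\}$$
have two properties:

- every point of $S^+$ is within distance $r$ of $S(r)$;
- two distinct points of $S(r)$ at distance at most $r$ both lie in $S_0$.

Let $\Gamma(\xi)=\max_e|e\cdot\xi|$, where $e$ runs over the unit vectors along the nonzero differences $s-s'$ and $\nabla p_s-\nabla p_{s'}$, for $s,s'\in S^+$. A union bound gives $\mathbb P(\Gamma>r)\le4(N+1)^2e^{-r^2/2}$. For large $R_0$, this is at most $e^{-r^2/4}$ whenever $r\geq R/4$. Integrating the tail and then applying Cauchy–Schwarz gives
$$\mathbb E(R+\Gamma)^3\le CR^3,\qquad\mathbb E\big[(R+\Gamma)^{3/2}1_{\Gamma>R/4}\big]\le CR^{3/2}\eta^2. \tag{6}$$

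**Step 2: nearest-neighbour extension.** For $z\in\mathcal E$, set $U_\sigma(z)=p_{s'}(z)$, where $s'$ is the point of $S(R\sigma)$ nearest to $z$. Ties are broken in a fixed order. We claim that, for $s\in S^+$, $|y-s|\le\sigma$ and every $\xi$,
$$|(U_\sigma-p_s)(y+\sigma\xi)|\le C\sigma^{3/2}(R+\Gamma(\xi))^{3/2}, \tag{7}$$
$$(U_\sigma-p_s)(y+\sigma\xi)=0\quad\text{if } s\in S(R\sigma)\text{ and }\Gamma(\xi)\le R/4. \tag{8}$$

Let $s'$ be the net point nearest to $y+\sigma\xi$, and let $s''$ be any point of $S(R\sigma)$. Expanding the squared distances gives
$$|y-s'|^2-|y-s''|^2\le2\sigma\,\xi\cdot(s'-s'')\le2\sigma\Gamma\,(|y-s'|+|y-s''|).$$
Hence $|y-s'|\le|y-s''|+2\sigma\Gamma$.

Choosing $s''$ within $R\sigma$ of $s$ gives $r:=|s-s'|\le(R+2+2\Gamma)\sigma$. By (4), the left side of (7) is at most $2r^{3/2}+2r^{1/2}\sigma(1+\Gamma)$, which proves (7).

Under the conditions of (8), choose $s''=s$. Then $r\le2\sigma+R\sigma/2\le R\sigma$. So either $s'=s$ or both points lie in $S_0$, and in each case $p_{s'}=p_s$.

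**Step 3: separating the scales.** Put $u_\sigma(y)=\mathbb EU_\sigma(y+\sigma\xi)$. We have $u_{2\sigma_0}=0$, since $S(2R\sigma_0)=S_0$. For small $\sigma$, the function $U_\sigma$ does not depend on $\sigma$, has linear growth, and equals $p_s$ near each $s$. Thus $Ju_\sigma\to p$, and
$$p=\sum_\sigma J(u_\sigma-u_{2\sigma}). \tag{9}$$
Let $\xi'$ be an independent copy of $\xi$, and define
$$F_\sigma(z)=U_\sigma(z)-\mathbb EU_{2\sigma}(z+\sqrt3\sigma\xi').$$
Then $(u_\sigma-u_{2\sigma})(y)=\mathbb EF_\sigma(y+\sigma\xi)$. The vector $\xi''=(\xi+\sqrt3\xi')/2$ is standard Gaussian and satisfies $\Gamma(\xi'')\le\Gamma(\xi)+\Gamma(\xi')$. As $p_s$ is affine,
$$F_\sigma(y+\sigma\xi)=(U_\sigma-p_s)(y+\sigma\xi)-\mathbb E_{\xi'}(U_{2\sigma}-p_s)(y+2\sigma\xi''). \tag{10}$$

Suppose $|y-s|\le\sigma$ with $s\in S^+$. By (6) and (7),
$$|F_\sigma(y+\sigma\xi)|\le C_1\sigma^{3/2}(R+\Gamma(\xi))^{3/2}.$$
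Let $L_\sigma=C_1(2R\sigma)^{3/2}$, and let $\bar F_\sigma$ be $F_\sigma$ clipped to $[-L_\sigma,L_\sigma]$. Clipping has no effect at $y+\sigma\xi$ when $\Gamma(\xi)\le R$. So (6) gives
$$\mathbb EF_\sigma(y+\sigma\xi)^2\le CL_\sigma^2,\qquad\mathbb E|F_\sigma-\bar F_\sigma|(y+\sigma\xi)\le CL_\sigma\eta^2. \tag{11}$$
If moreover $s\in S(2R\sigma)$, then (8) applies to both terms of (10). With (6) and (7), we obtain
$$\mathbb E|F_\sigma(y+\sigma\xi)|\le CL_\sigma\eta^2. \tag{12}$$

**Step 4: compression to low rank.** Let
$$I_\sigma=\{s_i:\eta\sigma<\delta_i\le2R\sigma\}.$$
Let $B_\pm$ be multiplication by $\sqrt{(\pm\bar F_\sigma)_+}$, so that $\bar F_\sigma=B_+^2-B_-^2$. Let $Q_\pm$ be the orthogonal projection onto the span of $\{B_\pm\phi_{s,\sigma}:s\in I_\sigma\}$. Define
$$A_\sigma=B_+Q_+B_+-B_-Q_-B_- .$$
Both terms have operator norm at most $L_\sigma$ and rank at most $|I_\sigma|$. Each $s_i$ belongs to $I_\sigma$ for at most $1+\log_2(2R/\eta)\le CR^2$ scales. Therefore
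$$\operatorname{cost}(A)^2\le\sum_\sigma4\sigma^{-3}L_\sigma^2|I_\sigma|\le CkR^5 ,$$
which is (5) once $R_0$ is fixed.

**Step 5: the error at one scale.** Put $D_\sigma=u_\sigma-u_{2\sigma}-[A_\sigma]_\sigma$. By (3),
$$D_\sigma(y)=\mathbb E(F_\sigma-\bar F_\sigma)(y+\sigma\xi)+\|(1-Q_+)B_+\phi_{y,\sigma}\|^2-\|(1-Q_-)B_-\phi_{y,\sigma}\|^2 .$$
Let $s\in S$ and $|y-s|\le\eta\sigma$. The first term is at most $CL_\sigma\eta^2$ in absolute value, by (11). Choose $\bar s\in S(\eta\sigma)=S(2R\sigma)\cup I_\sigma$ within $\eta\sigma$ of $s$, so that $|y-\bar s|\le2\eta\sigma\le\sigma$.

- If $\bar s\in S(2R\sigma)$, each squared norm is at most $\mathbb E|F_\sigma(y+\sigma\xi)|\le CL_\sigma\eta^2$, by (12).
- If $\bar s\in I_\sigma$, then $(1-Q_\pm)B_\pm\phi_{\bar s,\sigma}=0$. Each squared norm is then at most $L_\sigma\|\phi_{y,\sigma}-\phi_{\bar s,\sigma}\|^2\le L_\sigma\eta^2$.

Thus $|D_\sigma(y)|\le CL_\sigma\eta^2$.

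The second derivative of $u_\sigma-u_{2\sigma}$ at $y$ along a unit vector $e$ is
$$\sigma^{-2}\,\mathbb E\big[F_\sigma(y+\sigma\xi)((e\cdot\xi)^2-1)\big].$$
By (11) it is bounded by $CL_\sigma\sigma^{-2}$, and the same bound holds for $[A_\sigma]_\sigma$.

Write $\rho=\eta\sigma$ and $\epsilon=R^{3/2}\eta^{1/2}$. On the ball of radius $\rho$ around each $s\in S$, we have shown that
$$|D_\sigma|\le C\epsilon\rho^{3/2},\qquad\|\nabla^2D_\sigma\|_{\rm op}\le C\epsilon\rho^{-1/2}.$$
Taylor's formula then gives $|\nabla D_\sigma(s)|\le C\epsilon\rho^{1/2}$.

**Step 6: summing the errors.** By (9), $p-\mathcal JA=\sum_\sigma JD_\sigma$. The values and gradients of this field on $S$ are bounded by $C\epsilon$. Let $s,s'\in S$ be at distance $r>0$, and consider the two differences in (4).

- A scale with $\rho\geq r$ contributes at most $C\epsilon\rho^{-1/2}r^2$ and $C\epsilon\rho^{-1/2}r$, by the Hessian bound.
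- A scale with $\rho<r$ contributes at most $C\epsilon\rho^{1/2}r$ and $C\epsilon\rho^{1/2}$, by the bounds at $s$ and $s'$.

These geometric series sum to at most $C\epsilon r^{3/2}$ and $C\epsilon r^{1/2}$. Hence
$$\|p-\mathcal JA\|\le CR^{3/2}e^{-R^2/512}.$$
For $R_0$ large enough, this is at most $1/(2N)$ for every $N\geq2$. ∎

## B Proofs of Sections 2 and 3

### B.1 Regular laws

Under $\gamma$, the event $\Omega$ has probability $\theta/\pi$. It is independent of the component of $x$ orthogonal to $w,w'$, and of the radius $\varrho$ in their plane. Since $\mathbb E\varrho^2=2$ and $|w'\cdot x|\le\theta\varrho$ on $\Omega$, (R1) follows.

All the quantities in Definition 2.1 are second moments of homogeneous functions. For a rotation-invariant law they equal the Gaussian ones after rescaling, which covers elliptical laws. The statement on mixtures is immediate.

For the Student law, write $z=\xi/\chi$ after a linear change, where $\xi$ is standard Gaussian and $\chi$ is independent with density $\sqrt{2/\pi}\,r^2e^{-r^2/2}$ on $r>0$. For even homogeneous $g$,
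$$\mathbb E\,g(1,z)^2=\mathbb E\big[\chi^{-2}g(\chi,\xi)^2\big]=\|g\|^2_{L^2(\gamma)} .$$
This gives (R2). Applied to $|b\cdot x|$ and $1_\Omega|b\cdot x|$, it also gives (R1).

### B.2 Theorem 3.2

Work in the coordinates of Definition 2.1. Let $\lambda^2$ be the maximum in the statement, and fix $g\in\mathcal T_{Z\cup K}$. We must show that
$$\langle v,g\rangle^2\le k\Lambda(m+k)\lambda^2\|g\|^2.$$

**Removing the linear part.** In the second alternative of (R2), $b_0\cdot x=\operatorname{sgn}(x_1)\,b_0\cdot x$ almost surely. We then add the first coordinate vector to $Z$, which changes neither $\mathcal T_Z$ nor $\lambda$, and write $g$ without a linear term.

In both alternatives, we can now write
$$g=b_0\cdot x+g_0,\qquad g_0=\sum_{w\in W}\operatorname{sgn}(w\cdot x)\,b_w\cdot x,$$
where $W$ contains one vector from each line that meets $Z\cup K$. The function $g_0$ is even, hence orthogonal to linear functions under $\gamma$. So (R2) gives
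$$\|g_0\|^2_{L^2(\gamma)}\le\kappa\|g\|^2. \tag{13}$$
Put $V(w)=\mathbb E[v(x)\operatorname{sgn}(w\cdot x)\,x]$. This function is odd and vanishes on $Z$. Since $v$ is orthogonal to linear functions,
$$\langle v,g\rangle=\sum_{w\in W}V(w)\cdot b_w .$$

**Scores control a field.** Let $w,w'\in\pm W$ be at angle $\theta\le\pi/2$. Test $v$ against $\operatorname{sgn}(w\cdot x)\,b\cdot x$ and $(\operatorname{sgn}(w\cdot x)-\operatorname{sgn}(w'\cdot x))\,b\cdot x$, which lie in $\mathcal T_{\{w,w'\}}$. By (R1),
$$|V(w)|\le\lambda,\qquad|V(w)-V(w')|\le2\lambda\theta^{1/2},\qquad|(V(w)-V(w'))\cdot w'|\le2\lambda\theta^{3/2}.$$

Let $\mathcal E$ be the space of symmetric $d\times d$ matrices with the Frobenius norm, and let $S=\{ww^T:w\in W\}$. For $s=ww^T$, define $p_s(Y)=w^TYV(w)$, which does not depend on the sign of $w$. Its gradient is the symmetric part of $wV(w)^T$. For $s'=w'w'^T$, we have $|s-s'|=\sqrt2\sin\theta\geq\theta/2$ and
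$$|\nabla p_s-\nabla p_{s'}|\le2\lambda\theta^{1/2}+\lambda\theta,$$
$$|p_s(s')-p_{s'}(s')|=|(\cos\theta\,V(w)-V(w'))\cdot w'|\le2\lambda\theta^{3/2}+\lambda\theta^2 .$$
Thus $\|p\|\le C\lambda$, and $p$ is nonzero at no more than $k$ points. Take $N=m+k+2$. For each $\sigma_0\in[1/2,1]$, Theorem A.1 gives $p=\mathcal JA$ with
$$\operatorname{cost}(A)^2\le Ck\lambda^2\log^{5/2}N.$$

**Duality.** For a $C^1$ map $\Phi$ from the unit sphere to a Hilbert space, define
$$\mu(\Phi)=\sum_{w\in W}\Big[(b_w\cdot w)\,\Phi(w)+d\Phi_w\big(b_w-(b_w\cdot w)w\big)\Big].$$
The function $u\mapsto p_{ww^T}(uu^T)=(w\cdot u)(V(w)\cdot u)$ has the same value and tangential derivative at $w$ as $u\mapsto V(w)\cdot u$. The identity $p=\mathcal JA$ therefore gives
$$\langle v,g\rangle=\sum_\sigma\langle A_\sigma,M_\sigma\rangle_{\rm HS},\qquad M_\sigma=\mu\big(w\mapsto\phi_{ww^T,\sigma}\otimes\phi_{ww^T,\sigma}\big).$$
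By Cauchy–Schwarz, $\langle v,g\rangle^2\le Ck\lambda^2\log^{5/2}N\sum_\sigma\sigma^3\|M_\sigma\|_{\rm HS}^2$. Integrating over $\sigma_0\in[1/2,1]$ against $d\sigma_0/\sigma_0$ yields
$$\langle v,g\rangle^2\le Ck\lambda^2\log^{5/2}N\int_0^1\sigma^2\|M_\sigma\|_{\rm HS}^2\,d\sigma. \tag{14}$$

**Comparison with the Gaussian norm.** The quantity $\|\mu(\Phi)\|^2$ is obtained by applying $\mu$ to each variable of the kernel $\langle\Phi(w),\Phi(w')\rangle$. Let $q_j=\|\mu(w\mapsto w^{\otimes2j})\|^2\geq0$, whose kernel is $(w\cdot w')^{2j}$.

Put $\nu=1/(2\sigma^2)$. By (3), the kernel for $M_\sigma$ is $\exp(\nu(w\cdot w')^2-\nu)$. Hence
$$\|M_\sigma\|_{\rm HS}^2=\sum_{j\geq0}e^{-\nu}\frac{\nu^j}{j!}\,q_j .$$
Changing variables, and bounding by the Gamma integral for $j\geq2$, we get
$$\int_0^1\sigma^2\|M_\sigma\|_{\rm HS}^2\,d\sigma=2^{-5/2}\sum_j\frac{q_j}{j!}\int_{1/2}^\infty e^{-\nu}\nu^{j-5/2}d\nu\le C\sum_j(j+1)^{-5/2}q_j. \tag{15}$$

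On the other hand, $g_0=\mu(w\mapsto|w\cdot x|)$ in $L^2(\gamma)$. In orthonormal Hermite polynomials, $|z|=\sum_j\beta_jH_{2j}(z)$, where $\beta_0^2=2/\pi$ and
$$\beta_j^2=\frac2\pi\cdot\frac{4^{1-j}\binom{2j-2}{j-1}}{2j(2j-1)}\geq c(j+1)^{-5/2}\qquad(j\geq1).$$
Projection onto a Hermite degree commutes with $\mu$, and $\mathbb E_\gamma[H_{2j}(w\cdot x)H_{2j}(w'\cdot x)]=(w\cdot w')^{2j}$. So $\|g_0\|_{L^2(\gamma)}^2=\sum_j\beta_j^2q_j$, and (15) is at most $C\|g_0\|^2_{L^2(\gamma)}$. Together with (13) and (14), this proves the theorem. ∎

### B.3 Corollary 3.3

Let $f$ have its directions in a set $K\subset\mathcal W$ with $1\le|K|\le k$. Then
$$\mathcal L(f)\geq\Psi(Z\cup K)=\Psi(Z)-\|P_{Z\cup K}v_Z\|^2.$$
Apply Theorem 3.2 and take the infimum over $f$. ∎

## C Proofs of Section 4

### C.1 Theorem 4.1

We use the standard recursion of greedy selection. Put $\Lambda=\Lambda(|Z_0|+4t+k)\geq1$. For $j<t$, Corollary 3.3 gives
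$$\Psi(Z_{j+1})-\mathcal L_k^*\le\Big(1-\frac\alpha{k\Lambda}\Big)\big(\Psi(Z_j)-\mathcal L_k^*\big).$$
Iterating proves the inequality. For $Z_0=\emptyset$ and $t=\lceil CM\log^{5/2}M\rceil$, the exponential is at most $\varepsilon/2$. Then (1) provides a suitable network of width at most $8t$. ∎

### C.2 Sectors and spikes

A *sector* is a nonempty set $\Sigma=\{w\cdot x>0,\ w'\cdot x>0\}$. It has an opening angle $\theta\in(0,\pi]$, and $\gamma(\Sigma)=\theta/(2\pi)$. Every element of $\mathcal T_{\{w,w'\}}$ is a sum of at most four *sector functions* $1_\Sigma\,b\cdot x$ with disjoint supports.

Let $e$ be the unit bisector of $\Sigma$, and let $e'$ be a unit normal to it in a plane containing $w,w'$. Let $\Pi$ be the orthogonal projection onto the span of $e,e',b$.

**Lemma C.1.** *If $h=1_\Sigma\,b\cdot x$ has norm $1$ in $L^2(\gamma)$, then $|b|\le C\theta^{-3/2}$ and $|h(x)|\le C\theta^{-1/2}|\Pi x|$.*

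*Proof.* Write $b=b_1e+b_2e'+b_\perp$ with $b_\perp\perp e,e'$. By symmetry, the three parts are orthogonal on $\Sigma$. Polar coordinates give $1\geq c\theta(b_1^2+\theta^2b_2^2+|b_\perp|^2)$. Finally, $|e'\cdot x|\le\theta|\Pi x|$ on $\Sigma$. ∎

Let $w_\pm$ be the rotations of a unit vector $w$ by $\pm\delta$ in a fixed plane. Then $w_++w_-=2\cos\delta\,w$. The function
$$|w_+\cdot x|+|w_-\cdot x|-2\cos\delta\,|w\cdot x|$$
is an even network of width $3$. It is supported where $w_+\cdot x$ and $w_-\cdot x$ have different signs. Its normalization in $L^2(\gamma)$ is the *spike* $q_{w,\delta}$. As $\delta\to0$, the measure of its support tends to $0$, so $q_{w,\delta}\to0$ weakly.

### C.3 Proposition 4.2

**Item 1.** Let $v$ be the sum of $j$ spikes around distinct lines. For small $\delta$ their supports are disjoint, so $\|v\|^2=j$. Since $v$ is even, it is orthogonal to $\mathcal T_\emptyset$.

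Let $h$ be a sector function of norm $1$. If its sector meets at most one spike, then $|\langle v,h\rangle|\le1$. Otherwise its opening angle is bounded below independently of $\delta$, and Lemma C.1 shows that $\langle v,h\rangle\to0$ uniformly. For small $\delta$, summing over four sectors bounds every score by $4$.

**Item 2.** Fix $w$, and take $f^*_\delta=q_{w,\delta}+f_0$ with $f_0(x)=\sqrt{\varepsilon/d}\,|x|$. Then $\|f^*_\delta\|\le2$ and $\mathcal L_3^*\le\varepsilon$. Suppose that, along a sequence $\delta\to0$, there are runs with $\Psi(Z_m^\delta)<1$. Pass to a subsequence along which their directions converge to $w_1,\dots,w_m$. We show by induction that these limits span distinct lines.

Assume this for $Z_j=\{w_1,\dots,w_j\}$. The functions $x_i$ and $\operatorname{sgn}(w_l\cdot x)x_i$ are linearly independent, as one sees from the jumps of the gradient across each hyperplane. They depend continuously on the directions, so $P_{Z_j^\delta}\to P_{Z_j}$ in operator norm. The residuals therefore converge weakly to $v=f_0-P_{Z_j}f_0$. This limit is nonzero, because $f_0$ is not piecewise linear.

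Under $\gamma$, the single-neuron score of $u$ for the residual $v$ is $|V(u)|^2$, with $V$ as in Appendix B.2. Passing to the limit in the selection rule gives $|V(w_{j+1})|^2\geq\alpha|V(u)|^2$ for all $u$. Now $\langle v,f_0\rangle=\|v\|^2>0$, and $f_0$ is proportional to the spherical average of the functions $|u\cdot x|$. Hence $V$ is not identically zero. As $V$ vanishes on $\pm Z_j$, the vector $w_{j+1}$ spans a new line.

For $j=m$, the same convergence gives $\Psi(Z_m^\delta)\to1+\|v\|^2>1$, a contradiction.

**Item 3.** Let $\xi$ be standard Gaussian in $\mathbb R^k$, let $y$ be an independent uniform sign, and let $\delta\in(0,1)$. Put $x=(x_0,\xi)$ with $x_0=\sum_i|\xi_i|+\delta y$. Then $f^*(x)=(x_0-\sum_i|\xi_i|)/\delta=y$ is a network of width $k$ and norm $1$.

A linear form $\ell(x)=\ell_0x_0+\ell'\cdot\xi$ can be written as $\bar\ell(\xi)+\ell_0\delta y$. On the orthant with sign vector $s$, we have $\bar\ell(\xi)=(\ell_0s+\ell')\cdot\xi$. By the triangle inequality, $|\ell_0s+\ell'|\geq|\ell_0|$ for all but at most one $s$. Therefore
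$$\mathbb P\big(|\bar\ell(\xi)|<\sqrt\delta\,|\ell_0|\big)\le2^{-k}+2^k\sqrt\delta .$$

A function $h\in\mathcal T_{\{w,w'\}}$ involves six forms: the two gates and the four linear pieces. Let $B$ be the union of the six corresponding events. Outside $B$, the gates do not depend on $y$, and $\mathbb E[yh\mid\xi]^2\le\delta\,\mathbb E[h^2\mid\xi]$. On $B$, the same inequality holds with $1$ in place of $\delta$. Cauchy–Schwarz gives
$$\langle f^*,h\rangle^2\le(\delta+\mathbb P(B))\|h\|^2\le7\cdot2^{-k}\|h\|^2$$
for small $\delta$. ∎

## D Proof of Theorem 5.1

Write $\ell=\log n$ and $\|u\|_*=\sup_{w,w'}\|P_{\{w,w'\}}u\|$. The function $\tilde f$ need not be close to $f^*$ in $L^2$. It is close in the weaker sense of $\|\cdot\|_*$, which suffices by Theorem 3.2.

### D.1 Uniform estimation of the scores

**Lemma D.1.** *With probability at least $1-1/n$, $\|\tilde f-f^*\|_*^2\le Cd\ell^5/n$.*

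*Proof.* It suffices to bound $\langle\tilde f-f^*,h\rangle$ uniformly over sector functions $h=1_\Sigma\,b\cdot x$ of norm $1$. Recall that $\delta=d/n$, and write $x'=\sqrt{1-\delta^2}\,x+\delta\xi$.

**Bias.** Clipping contributes at most $(\mathbb E(y-\bar y)^2)^{1/2}\le C/n^2$. Smoothing contributes at most $3\sqrt\ell\,\mathbb E|h(x')-h(x)|$. If $\theta\le\delta$, this expectation is at most $2\sqrt{\gamma(\Sigma)}\le\sqrt\delta$.

Suppose $\theta>\delta$. The event that exactly one of $x,x'$ lies in $\Sigma$ has probability at most $C\delta$, so it contributes at most $C\sqrt\delta$ by Cauchy–Schwarz. By Lemma C.1, the remaining part is at most
$$\mathbb E\big[1_\Sigma(x)|b\cdot(x'-x)|\big]\le\delta^2+\delta|b|\gamma(\Sigma)\le C\sqrt\delta .$$
The total bias is at most $C\sqrt{\delta\ell}$.

**An envelope.** We claim that
$$|\mathcal Oh(x)|\le C\min(\theta^{-1/2},\theta^{1/2}/\delta)\,(1+|\Pi x|^2)\le C\delta^{-1/2}(1+|\Pi x|^2). \tag{16}$$
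For $\theta\geq\delta$, this follows from Lemma C.1. For $\theta<\delta$, the event $x'\in\Sigma$ requires $|e'\cdot x'|\le\theta|e\cdot x'|$. Given $x$ and the components of $x'$ orthogonal to $e'$, it has probability at most $C\theta|e\cdot x'|/\delta$. On that event, $|\Pi x'|$ is at most twice the norm of its part orthogonal to $e'$. Multiplying the probability by the bound of Lemma C.1 and integrating gives (16).

**One function.** Let $X=\bar y\,\mathcal Oh(x)/(3\sqrt\ell)$, so that $\mathbb EX^2\le1$. Split according to whether $|\Pi x|^2\le C\ell$. Using (16) and $\operatorname{rank}\Pi\le3$, we get for integers $q\geq3$
$$\mathbb E|X|^q\le(C\ell\delta^{-1/2})^{q-2}+q!\,(C\delta^{-1/2})^q/n\le\tfrac12\,q!\,B^{q-2},\qquad B=C'\ell\delta^{-1/2}.$$
Under these moment bounds, Bernstein's inequality says that the empirical mean deviates from $\mathbb EX$ by more than $\sqrt{2s/n}+Bs/n$ with probability at most $2e^{-s}$. For $s=Cd\ell$, the deviation of $\langle\tilde f,h\rangle$ is thus at most $C\sqrt{d/n}\,\ell^{5/2}$.

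**All functions.** By Markov's inequality, $\max_i|x_i|^2\le n^3$ with probability at least $1-1/(2n)$. On that event, (16) bounds $\langle\tilde f,h\rangle$ by $C/n$ whenever $\theta\le n^{-12}$. The same bound holds for its expectation.

For the other functions, $|b|\le Cn^{18}$. Moving a gate by $\epsilon\le1$ changes its sign at $x'$ only if $|w\cdot x'|\le\epsilon|x'|$. Given $x$, this has probability at most $\sqrt\epsilon/\delta+\epsilon(|x|^2+d)$. By Cauchy–Schwarz, moving $(w,w',b)$ by $\epsilon$ therefore changes $\mathcal Oh(x)$ by at most $n^C\epsilon^{1/4}(1+|x|^2)$. A net of at most $n^{Cd}$ admissible parameters suffices, and a union bound over it completes the proof. ∎

### D.2 The oracle inequality

Work on the event of Lemma D.1. Put $u=\tilde f-f^*$ and $\Lambda=\Lambda(3n)$. Apply Theorem 3.2 to $u-P_\emptyset u$ with $Z=\emptyset$. For large $C_0$, every set $W$ with $1\le|W|\le3n$ satisfies
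$$\|P_Wu\|^2\le(1+\Lambda|W|)\,\|u\|_*^2\le\tau|W|/16. \tag{17}$$

**The run stops.** We have $\|f^*\|\le1$. If $t\le n$ pairs have been added, then (2) and (17) give
$$t\tau\le\|P_{Z_t}\tilde f\|^2\le2+t\tau/4.$$
Since $n\tau>3$, it follows that $T<n$.

**Comparison on $\tilde f$.** Fix a network $g$ of width at most $k\le n$. Let $s_t$ be the score of the pair found at $Z_t$, and put
$$\Delta_t=\|\tilde f-P_{Z_t}\tilde f\|^2-\|\tilde f-g\|^2 .$$
Corollary 3.3 and (2) give $\Delta_t\le2k\Lambda s_t$ and $\Delta_{t+1}\le\Delta_t-s_t$. Moreover, $s_0\le\|\tilde f\|_*^2\le2+\tau\le n\tau$. Hence $\Delta_t\le2k\Lambda n\tau\,e^{-t/(2k\Lambda)}$ for $t\le T$.

Let $t_1=\lceil2k\Lambda\ell\rceil$. If $T\le t_1$, the stopping rule gives $\Delta_T\le2k\Lambda\tau$. If $T>t_1$, then $\Delta_{t_1}\le2k\Lambda\tau$, and every later step gains at least $\tau$. In both cases,
$$\Delta_T+\tau T\le Ck\Lambda\ell\,\tau. \tag{18}$$

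**Comparison on $f^*$.** The function $\hat f-g$ lies in a space $\mathcal T_W$ with $|W|\le2T+k$. Expanding the squares and using (17),
$$\mathcal L(\hat f)-\mathcal L(g)=\Delta_T+2\langle u,\hat f-g\rangle\le\Delta_T+\frac{\tau(2T+k)}4+\frac14\|\hat f-g\|^2 .$$
The last term is at most $\frac12\mathcal L(\hat f)+\frac12\mathcal L(g)$. With (18), we obtain
$$\mathcal L(\hat f)+\tau T\le3\mathcal L(g)+Ck\Lambda\ell\,\tau .$$
Since $\Lambda\le C\ell^{5/2}$, taking the infimum over $g$ and the minimum over $k$ proves the theorem. ∎
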